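# Space-Time-Frequency Degrees of Freedom of Sensor Surfaces: A Reflection Graph Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the band-limited scalar waves that a transparent, piecewise smooth sensor surface can distinguish in a time $T$, to leading order at high frequency. The count is the rank of a graph Laplacian that joins each light ray to its mirror images in the surface. The same Laplacian gives the limiting eigenvalue distribution. The boundary of a convex region misses Weyl's number of cavity modes, whatever the observation time. For a ball of radius $R$, no finite set of surfaces strictly inside repairs the loss. Two great discs at an irrational multiple of $\pi$ repair it if and only if $cT\ge\pi R$.

## I. Introduction

A receiver confined in space, time and frequency can resolve only finitely many signals. Hanlen and Abhayapala [1] bounded this number for a ball, and concluded that it grows with the area of the bounding sphere. Bashar, Salehin and Abhayapala [2] revised the bound to include the transit time across the ball. Both counts allow sensors throughout the volume, whereas dense arrays are usually built on surfaces. An area law suggests that this costs nothing.

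> *Can the degrees of freedom of a region, over a given band and time interval, be collected on surfaces? How many does a given surface collect?*

Franceschetti [3], using Landau's theorem [4], obtained a count proportional to area and time for convex surfaces of revolution. Gustafsson [5] argued, with numerical support, that mean shadow area replaces surface area for general bodies. He also observed that a flat sheet with only electric currents attains half the shadow count. Chen, Maci and Gustafsson [6] extend shadow estimates to channels with physical reflectors. In acoustics, open spherical arrays are known to fail at Bessel zeros, and a second sphere is a standard remedy [7].

We have found no earlier formula for a general surface. We prove one for scalar fields at high frequency, allowing the surface to be open, non-convex or self-intersecting.

Mirror rays and billiard maps are familiar from the study of eigenfunctions restricted to hypersurfaces [8], [9]. Trace formulas for the associated Fourier integral operators are reviewed in [10]. Our step is to assemble all reflections into one operator and identify its spectrum and rank. When there are no cycle phases, that rank is Lovász's rank of a graphing [11]. The proof uses standard wave packets [12].

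Section II states the dimensionality results, of which Theorem 1 is the main one. Section III gives numerical values, Section IV computes mutual information, and Section V concludes. The operators are constructed in Appendix A and the proofs are in Appendix B.

## II. Dimensionality

We use units with $c=1$ and fix $0<W<F$ and $T>0$. Put

$$
\mathcal A=\{\xi\in\mathbb R^3:F-W\le|\xi|\le F+W\},\qquad
\kappa=|\mathcal A|=8\pi W\left(F^2+\tfrac13W^2\right).
$$

The narrowband area and shadow estimates in [5], taken for one polarization, integrated over the band and multiplied by $T$, are

$$
\mathcal D_{\rm area}=\tfrac14\kappa T|\Sigma|, \tag{1}
$$

$$
\mathcal D_{\rm shadow}=\kappa T\times(\text{mean shadow area of }\Sigma). \tag{2}
$$

Here $|\Sigma|$ is the area of the surface $\Sigma$. We shall see that neither holds for all surfaces.

An *aperture* $\Sigma$ is a finite union of pieces with pairwise intersections of zero area. Each piece is a compact subset of a smooth embedded surface, with relative boundary of zero area. The aperture records the field value without disturbing it.

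As in [1], fields solve the scalar wave equation. For $f\in L^2(\mathbb R^3)$ let

$$
u(y,t)=h^{-3/2}\int_{\mathcal A}e^{2\pi iS/h}f(\xi)\,d\xi,\qquad S=y\cdot\xi-t|\xi|. \tag{3}
$$

The band of $u$ is $[(F-W)/h,(F+W)/h]$. We let $h\to0$ with everything else fixed, which is Landau's scaling.

Let $A_hf$ be the restriction of $u$ to $\Sigma\times[0,T]$, measured in $L^2$. Let $\lambda_1(h)\ge\lambda_2(h)\ge\cdots$ be the eigenvalues of $K_h=A_h^*A_h$, and let $N_h(\epsilon)$ count those exceeding $\epsilon$. Thus $N_h(\epsilon)$ signals are needed to approximate all recordings with $\|f\|\le1$ to squared error $\epsilon$.

**Problem 1.** *For a given aperture, find*

$$
\mathcal D(\Sigma)=\lim_{\epsilon\downarrow0}\ \lim_{h\downarrow0}\ h^3N_h(\epsilon). \tag{4}
$$

The inner limit will exist for all but countably many $\epsilon$, and we omit those values. Define $\mathcal D(\Omega)$ in the same way for a field recorded throughout a region $\Omega$.

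A *ray* is a point $z=(x,\xi)\in\mathbb R^3\times\mathcal A$. It moves as $x+t\hat\xi$, where $\hat\xi=\xi/|\xi|$. Rays are measured by $dz=dx\,d\xi$. Our benchmark is the usual phase-space count.

**Lemma 1 (Volume count).** *Let $\Omega$ be a bounded open set whose boundary is an aperture. Then $\mathcal D(\Omega)$ is the measure of the set $Z(\Omega)$ of rays that meet $\Omega$ during $(0,T)$. For convex $\Omega$,*

$$
\mathcal D(\Omega)=\kappa\left(|\Omega|+\tfrac14T|\partial\Omega|\right). \tag{5}
$$

A surface behaves differently, because it records only the sum of a ray and its mirror image. Suppose $z$ crosses $\Sigma$ at a point $y$ with unit normal $\nu$, at a time $t\in(0,T)$. Its mirror ray is

$$
z'=(y-t\hat\xi',\xi'),\qquad \xi'=\xi-2(\xi\cdot\nu)\nu.
$$

Join $z$ and $z'$ by an edge $e$ of weight $w_e=1/|\hat\xi\cdot\nu|$. These edges form the *reflection graph*. Write $G_z$ for the component of $z$, and $|G_z|$ for its number of vertices.

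Appendix A assigns phases $\omega_{v'v}$ of modulus one to the edges, by an explicit rule independent of $h$. The Laplacian $L_z$ on $\ell^2(G_z)$ is the self-adjoint operator of the form

$$
\sum_{e=\{v,v'\}}w_e\,|\phi(v')-\omega_{v'v}\phi(v)|^2, \tag{6}
$$

taken on its maximal domain. A component is *balanced* if the phases multiply to one around every cycle. In that case they can all be taken to equal one. Every tree is balanced. Put

$$
\beta(z)=\begin{cases}1/|G_z|&\text{if }G_z\text{ is finite and balanced},\\0&\text{otherwise.}\end{cases}
$$

**Theorem 1 (Dimensionality of an aperture).** *For every aperture and every continuous $g:[0,\infty)\to\mathbb R$ with $|g(\lambda)|\le C\lambda$,*

$$
\lim_{h\to0}h^3\sum_jg(\lambda_j(h))=\int\langle g(L_z)\delta_z,\delta_z\rangle\,dz. \tag{7}
$$

*Moreover,*

$$
\mathcal D(\Sigma)=\int\bigl(1-\beta(z)\bigr)\,dz. \tag{8}
$$

Each ray therefore contributes one degree of freedom, and each finite balanced component removes one. The removed signal is a set of pulses that cancel in pairs, to leading order, whenever they cross the aperture.

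Let $\mathcal D^*$ be the right side of (8) with "finite and balanced" replaced by "a finite tree".

**Theorem 2 (Truncation error).** *For all $\delta,N>0$,*

$$
\lambda_n(h)=O(h^N)\qquad\text{when }n>(\mathcal D^*+\delta)h^{-3}.
$$

*The same holds with $\mathcal D_{\rm area}$ in place of $\mathcal D^*$, so $\mathcal D(\Sigma)\le\mathcal D_{\rm area}$.*

*If almost every finite balanced component is a tree, then $h^3N_h(\epsilon_h)\to\mathcal D(\Sigma)$ whenever $\epsilon_h\to0$ and $\epsilon_h$ is bounded below by a power of $h$.*

We can now answer the opening question. For $\partial\Omega\subset\Sigma\subset\overline\Omega$, define the loss $\Delta=\mathcal D(\Omega)-\mathcal D(\Sigma)$.

**Theorem 3 (Collecting the signals of a region).**

*(a) Let $\Omega$ be as in Lemma 1 and let $\Sigma=\partial\Omega$. Then $0\le\Delta\le\kappa|\Omega|$. If $\Omega$ is convex, then $\Delta=\kappa|\Omega|$ for every $T$.*

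*In the remaining parts, $\Omega$ is the ball $|x|<R$.*

*(b) Let $\Sigma$ consist of $\partial\Omega$ and any aperture in $|x|\le r<R$. Then $\Delta\ge\frac{4\pi}3\kappa(R^2-r^2)^{3/2}$. If the inner aperture is the sphere $|x|=r$, then*

$$
\frac\Delta\kappa=\frac{4\pi}3(R^2-r^2)^{3/2}+2\pi\int_0^r\left(2\sqrt{R^2-b^2}-T\right)_+b\,db. \tag{9}
$$

*(c) Let $\Sigma$ consist of $\partial\Omega$ and two great discs at an angle $\vartheta\in(0,\pi)$. If $\vartheta/\pi$ is irrational, then $\Delta=0$ if and only if $T\ge\pi R$. If $\vartheta/\pi$ has denominator $n$ in lowest terms, then $\Delta\ge\kappa|\Omega|/(2n)$, with equality when $T\ge\pi R$.*

The number $\kappa|\Omega|h^{-3}$ in (a) is Weyl's count of the cavity resonances in the band.

Irrational angles also occur in the uniqueness theorems of Lev and Sjölin for the Helmholtz equation; see [13], and [14] for a dynamical treatment. Those results decide whether a field can vanish exactly on a set. Part (c) counts the fields that nearly vanish for a finite time, and gives the sharp time.

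### A. Asymptotic Results

For a convex boundary, Theorem 3(a) gives (1) exactly. For any boundary $\partial\Omega$ as in Lemma 1, it gives $\mathcal D(\partial\Omega)=\mathcal D_{\rm shadow}+O(1)$ as $T\to\infty$.

Other apertures can violate both laws at every large $T$. For three mutually perpendicular concentric discs of radius $R$, with no sphere, we prove

$$
\mathcal D(\Sigma)=\tfrac{37}{64}\,\kappa\pi R^2T+O(\kappa R^3). \tag{10}
$$

The area law would give the coefficient $48/64$, and the shadow law $56/64$.

## III. Numerical Values

The table evaluates Theorem 3 for the ball. The last two columns give $\mathcal D(\Sigma)/\mathcal D(\Omega)$.

| Aperture | Loss relative to the sphere alone | $T=\pi R$ | $T=10R$ |
|---|---|---|---|
| Sphere | 1 | 0.702 | 0.882 |
| Two spheres, $r=0.8R$ | 0.216 | 0.936 | 0.975 |
| Sphere and discs, $\vartheta=\pi/2$ | 0.25 | 0.926 | 0.971 |
| Sphere and discs, $\vartheta=\pi/5$ | 0.1 | 0.970 | 0.988 |
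| Sphere and discs, $\vartheta/\pi$ irrational | 0 | 1 | 1 |

The last design is close to optimal in area. By Theorem 2 and (5), a lossless aperture at $T=\pi R$ needs area at least $(4\pi+16/3)R^2$. This design uses $6\pi R^2$, less than 6% more.

The discontinuity in $\vartheta$ arises in the limit (4). At fixed $h$, each eigenvalue is continuous in $\vartheta$.

## IV. Example: Mutual Information

Let $f$ be complex Gaussian white noise of intensity $\rho$, and add independent unit white noise to the recording. The mutual information is $\sum_j\log(1+\rho\lambda_j)$. By Theorem 1, its product with $h^3$ tends to

$$
\mathcal I(\rho)=\int\langle\log(1+\rho L_z)\delta_z,\delta_z\rangle\,dz. \tag{11}
$$

For $\rho\ge e$ we have $\log(1+\rho\lambda)/\log\rho\le1_{\lambda>0}+\lambda$. Dominated convergence gives $\mathcal I(\rho)/\log\rho\to\mathcal D(\Sigma)$ as $\rho\to\infty$.

For the sphere, Appendix B evaluates the right side of (7) as

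$$
4\pi\kappa R^3\int_0^1\mu^2\sum_{m\ge1}\left(1-\Bigl|m-\frac T{2R\mu}\Bigr|\right)_+\ \sum_{j=1}^m g\!\left(\frac4\mu\sin^2\frac{\pi j}{2m+2}\right)d\mu. \tag{12}
$$

Take $g(\lambda)=\log(1+\rho\lambda)$ and $s=\rho/\mu$. The sum over $j$ is the log-determinant of the $m\times m$ tridiagonal matrix with diagonal $1+2s$ and off-diagonal $s$. That determinant is $\sum_{k=0}^m\gamma_+^k\gamma_-^{m-k}$, where $\gamma_\pm=\frac14(\sqrt{1+4s}\pm1)^2$. It lies between $\gamma_+^m$ and $(m+1)\gamma_+^m$. The information rate of the sphere is therefore

$$
\lim_{T\to\infty}\frac{\mathcal I(\rho)}T=4\pi\kappa R^2\int_0^1\mu\log\frac{1+\sqrt{1+4\rho/\mu}}2\,d\mu. \tag{13}
$$

## V. Conclusion

At high frequency, the number of scalar signals collected by a transparent surface depends on how its reflections connect the rays. A sphere misses the volume term of the ball it encloses. Two discs at an irrational multiple of $\pi$ recover that term once light has had time to travel half way around the sphere.

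These are leading-order results, and we have not obtained a convergence rate in (7). Polarized fields and sensors that scatter the field are not treated.

## Appendix A: Operator Material

The map $(y,t,\xi)\mapsto(y-t\hat\xi,\xi)$ from crossings to rays has Jacobian $|\hat\xi\cdot\nu|$. Writing $dy$ for surface measure, we have locally

$$
dz=|\hat\xi\cdot\nu|\,dy\,dt\,d\xi. \tag{14}
$$

Call a ray *regular* if $\xi$ is interior to $\mathcal A$ and every meeting with $\Sigma$ during $[0,T]$ is transversal, occurs in $(0,T)$, and lies in the interior of one piece and on no other. By (14), almost every ray is regular. By compactness, a regular ray has finitely many crossings.

Reflection of $\xi$ preserves (14). Hence the edges are covered by countably many smooth, volume-preserving local maps $z\mapsto z'$. We may therefore discard any null set of rays together with all rays connected to it. In particular, we assume that all vertices are regular.

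The pairs of rays lying in a common component split into countably many graphs of volume-preserving injections. This gives the mass transport principle (compare [11]): for measurable $m\ge0$,

$$
\int\sum_{v\in G_z}m(z,v)\,dz=\int\sum_{v\in G_z}m(v,z)\,dz. \tag{15}
$$

We use the following consequence. Suppose $Y$ is a measurable union of finite components, and a measurable $X\subset Y$ meets each exactly once. Then $\int_Y|G_z|^{-1}dz=|X|$. If $X$ meets each at least once, the integral is at most $|X|$.

Let $q$ be local coordinates on $\Sigma\times(0,T)$. A crossing satisfies

$$
x=\nabla_\xi S(q,\xi),\qquad p=\nabla_qS(q,\xi), \tag{16}
$$

where the second equation defines $p$. The vector $p$ records $|\xi|$ and the tangential part of $\xi$. Thus $(q,p)$ labels the edge and is the same at both ends. The local map $(x,\xi)\mapsto(q,p)$ preserves volume, since both volumes pull back to $|\det S_{q\xi}|\,dq\,d\xi$.

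At a given edge $e$, located at $(y,t)$, we use centred coordinates $q=(s,\tau)$. Here $s$ is projection onto the tangent plane and $\tau$ is the time offset. The surface is $y+s+\frac12\mathrm{II}(s,s)\nu+O(|s|^3)$. The quadratic Taylor term of $S$ at $(0,\xi)$ is

$$
S_2((s,\tau),\eta)=\tfrac12(\xi\cdot\nu)\,\mathrm{II}(s,s)+(s-\tau\hat\xi)\cdot\eta-\frac{t|\eta_\perp|^2}{2|\xi|},
$$

where $\eta_\perp$ is the part of $\eta$ perpendicular to $\xi$.

**Definition 1 (Transport).** *For an edge $e=\{z,z'\}$, define operators on $L^2(\mathbb R^3)$ by*

$$
B_{ez}a(Q)=\int e^{2\pi iS_2(Q,\eta)}a(\eta)\,d\eta,\qquad M_{z'z}=-B_{ez'}^{-1}B_{ez}. \tag{17}
$$

By Plancherel's theorem, $w_e^{-1/2}B_{ez}$ is unitary. It also maps Schwartz space onto itself. Hence $M_{z'z}$ is unitary, and

$$
\|B_{ez}a+B_{ez'}a'\|^2=w_e\|a'-M_{z'z}a\|^2. \tag{18}
$$

**Lemma 2 (Cycle phases).** *In almost every component, the product of the operators $M$ around any closed walk is a scalar.*

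Choose a spanning tree of $G_z$. Let $U_v$ be the product of the operators $M$ along the tree from $z$ to $v$. The phases in (6) are

$$
\omega_{v'v}=U_{v'}^{-1}M_{v'v}U_v.
$$

Another tree or root conjugates $L_z$ by a diagonal unitary. A component is balanced exactly when it has a nonzero family $(a_v)$ satisfying $a_{v'}=M_{v'v}a_v$ on every edge.

**Definition 2 (Wave packets).** *For $z=(x,\xi)\in\mathbb R^6$ and an edge $e$, put*

$$
\Phi_za(\xi_1)=h^{-3/4}e^{-2\pi ix\cdot\xi_1/h}a\!\left(\frac{\xi_1-\xi}{\sqrt h}\right),\qquad
\Psi_ea(q)=h^{-3/4}e^{2\pi ip\cdot q/h}a\!\left(\frac q{\sqrt h}\right).
$$

*The second function is set to zero outside a small fixed patch around the crossing.*

Each $\Phi_z$ is unitary, and each $\Psi_e$ is asymptotically isometric. Packets at distinct rays, or at distinct edges, are asymptotically orthogonal. For compactly supported profiles this follows from disjoint supports or the Riemann–Lebesgue lemma, and it extends by density. For $\|a\|=1$, Plancherel's theorem gives

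$$
\int_{\mathbb R^6}|\langle f,\Phi_za\rangle|^2dz=h^3\|f\|^2. \tag{19}
$$

For a smooth even function $\chi$, let $A_h^\chi$ be $A_h$ with the factor $\chi(\hat\xi\cdot\nu(y))$ inserted in its kernel. Write $\chi_e$ for the value of this factor at $e$.

**Lemma 3 (Action on packets).** *For fixed regular $z$, a fixed edge $e$, and $a\in C_c^\infty(\mathbb R^3)$, the following hold in $L^2$:*

$$
A_h^\chi\Phi_za=\sum_{e'\ni z}\chi_{e'}\Psi_{e'}B_{e'z}a+o(1),\qquad
(A_h^\chi)^*\Psi_ea=\chi_e\sum_{v\in e}\Phi_vB_{ev}^*a+o(1). \tag{20}
$$

**Lemma 4 (Rank bound).** *Consider a family of functions $v=\alpha e^{-2\pi i\varphi/h}$ on $\mathbb R^3$. Suppose the amplitudes $\alpha$ are bounded in $C_c^\infty$, and the real phases $\varphi$ are bounded in $C^\infty$ on a fixed neighbourhood of their supports. Suppose $(\nabla\varphi(\xi),\xi)$ lies in a fixed compact set $Z$ whenever $\xi\in\operatorname{supp}\alpha$.*

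*For each $\delta>0$ there are projections $\Pi_h$ of rank at most $(|Z|+\delta)h^{-3}$ such that $\|v-\Pi_hv\|=O(h^N)$ for every $N$, uniformly over the family.*

## Appendix B: Proofs

**Proof of Lemma 2.** Put $X=-(2\pi i)^{-1}\nabla_\eta$, $P=(2\pi i)^{-1}\nabla_Q$ and $B=B_{ez}$. Differentiation and integration by parts in (17) give

$$
PB=S_{qq}QB+S_{q\xi}B\eta,\qquad BX=S_{\xi q}QB+S_{\xi\xi}B\eta.
$$

These are the linearized equations (16). Hence $B^{-1}(Q,P)B=C_{ez}(X,\eta)$, where $C_{ez}$ is the derivative of $(x,\xi)\mapsto(q,p)$. It follows that

$$
M_{z'z}^{-1}(X,\eta)M_{z'z}=C_{ez'}^{-1}C_{ez}(X,\eta).
$$

The matrix on the right is the derivative of $z\mapsto z'$. By the chain rule, the corresponding identity holds along any walk.

A closed walk gives a fixed point of one of countably many compositions of local reflection maps. A smooth map has identity derivative at every density point of its fixed set. After discarding a null set, every product around a closed walk therefore commutes with $\eta$ and $\nabla_\eta$ on Schwartz space. It maps the Gaussian to a multiple of itself, and hence every Hermite function to the same multiple. So it is a scalar. ∎

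**Proof of Lemma 3.** At a crossing, homogeneity of $S$ gives $S(0,\xi)=x\cdot\xi$. By (16) and Taylor's theorem,

$$
\frac{S(\sqrt hQ,\xi+\sqrt h\eta)-x\cdot(\xi+\sqrt h\eta)-\sqrt h\,p\cdot Q}{h}\longrightarrow S_2(Q,\eta)
$$

locally uniformly. This gives both formulas pointwise, after rescaling about each packet centre and removing its linear phase. It remains to bound the tails.

Substitute $\xi+\sqrt h\eta$ for the integration variable in $A_h^\chi\Phi_za$. Up to a unit factor, the result is $h^{-3/4}$ times the Fourier transform of a bounded family in $C_c^\infty$, evaluated at $-(y-x-t\hat\xi)/\sqrt h$. Thus

$$
|A_h^\chi\Phi_za(y,t)|\le Ch^{-3/4}\left(1+\frac{|y-x-t\hat\xi|}{\sqrt h}\right)^{-2}. \tag{21}
$$

Near a crossing, transversality gives $|y-x-t\hat\xi|\ge c_0|q|$. The rescaled functions are therefore dominated by $C(1+|Q|)^{-2}\in L^2(\mathbb R^3)$. Away from the crossings, (21) is $O(h^{1/4})$ by compactness. Dominated convergence proves the first formula.

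Substituting $q=\sqrt hQ$ in the adjoint gives, in the same way,

$$
|(A_h^\chi)^*\Psi_ea(\xi_1)|\le Ch^{-3/4}1_{\mathcal A}(\xi_1)\left(1+\frac{|\nabla_qS(0,\xi_1)-p|}{\sqrt h}\right)^{-2}.
$$

The equation $\nabla_qS(0,\xi_1)=p$ has exactly two solutions, belonging to the ends of $e$. Both are nondegenerate and interior to $\mathcal A$. The same domination proves the second formula. ∎

**Proof of Theorem 1.** Fix $a\in C_c^\infty$ with $\|a\|=1$. Initially take $g\in C_c^1(0,\infty)$, and let $0\le\chi\le1$ vanish near zero. Put $K_h^\chi=(A_h^\chi)^*A_h^\chi$. Let $L_z^\chi$ be the Laplacian with weights $\chi_e^2w_e$.

*Step 1: the spectrum seen by one packet.* Two points of the same piece satisfy $|(y'-y)\cdot\nu(y)|\le C|y'-y|^2$. Along a ray, crossings of that piece with $\chi_e\ne0$ are thus uniformly separated. Hence $\sum_{e\ni v}\chi_e^2w_e$ is bounded uniformly in $v$.

On $G_z$, the formula

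$$
(\mathbf B\phi)(e)=\chi_e\sum_{v\in e}B_{ev}\phi(v)
$$

therefore defines a bounded operator from vertex functions to edge functions, both square-summable with values in $L^2(\mathbb R^3)$. By (18), the unitaries $U_v$ identify $\mathbf B^*\mathbf B$ with $L_z^\chi\otimes I$. Define

$$
H=\begin{pmatrix}0&\mathbf B^*\\\mathbf B&0\end{pmatrix},\qquad
H_h=\begin{pmatrix}0&(A_h^\chi)^*\\A_h^\chi&0\end{pmatrix}.
$$

For a finitely supported function $\phi$ on vertices and edges, put

$$
\Theta_h\phi=\Bigl(\sum_v\Phi_v\phi(v),\ \sum_e\Psi_e\phi(e)\Bigr).
$$

Asymptotic orthogonality gives $\|\Theta_h\phi\|\to\|\phi\|$. If the values of $\phi$ lie in $C_c^\infty$, Lemma 3 gives $H_h\Theta_h\phi=\Theta_hH\phi+o(1)$.

Let $\phi_0=\delta_z\otimes a$. For nonreal $\zeta$ and any such $\phi$, we obtain

$$
\limsup_{h\to0}\|(H_h-\zeta)^{-1}\Theta_h\phi_0-\Theta_h\phi\|\le\frac{\|\phi_0-(H-\zeta)\phi\|}{|\operatorname{Im}\zeta|}.
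$$

Now let $\phi$ approach $(H-\zeta)^{-1}\phi_0$. This shows that

$$
\langle(H_h-\zeta)^{-1}\Theta_h\phi_0,\Theta_h\phi_0\rangle\to\langle(H-\zeta)^{-1}\phi_0,\phi_0\rangle.
$$

The corresponding spectral probability measures converge weakly. Testing them against $g(\lambda^2)$ gives

$$
\langle g(K_h^\chi)\Phi_za,\Phi_za\rangle\to\langle g(L_z^\chi)\delta_z,\delta_z\rangle. \tag{22}
$$

For $\xi\notin\mathcal A$, the left side is zero for small $h$.

*Step 2: integration over rays.* By (19), the integral of the left side of (22) over $\mathbb R^6$ is $h^3\operatorname{tr}g(K_h^\chi)$. The integrand is bounded in modulus by a constant times $k_h(z)=\|A_h^\chi\Phi_za\|^2$.

Lemma 3 gives $k_h(z)\to k(z)=\sum_{e\ni z}\chi_e^2w_e$ almost everywhere, with $k=0$ outside the band. By (19) and (14),

$$
\int k_h\,dz=h^3\|A_h^\chi\|_{\rm HS}^2=\int\chi(\hat\xi\cdot\nu)^2\,dy\,dt\,d\xi=\int k\,dz.
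$$

Scheffé's lemma gives $k_h\to k$ in $L^1$. We may therefore integrate (22), which proves (7) with the cutoff.

*Step 3: removal of the cutoff.* Let $\chi$ increase to one away from zero. The kernels show that $h^3\|A_h-A_h^\chi\|_{\rm HS}^2\to0$ uniformly in $h$. Hence $h^3\|K_h-K_h^\chi\|_1\to0$ uniformly.

For positive trace-class operators, $\sum_j|\lambda_j(K)-\lambda_j(K')|\le\|K-K'\|_1$ [15]. Since $g$ is Lipschitz, the cutoff can be removed on the left of (7).

On the right, the forms of $L_z^\chi$ increase to (6). An increasing sequence of closed nonnegative forms with densely defined limit converges in the strong resolvent sense [16]. So the integrands converge. They are dominated by $C\sum_{e\ni z}w_e$, whose integral is $C\kappa T|\Sigma|$. This proves (7) for $g\in C_c^1(0,\infty)$.

*Step 4: general $g$ and the rank.* Let $\sigma_z$ be the spectral measure of $L_z$ at $\delta_z$. We have shown that $h^3\sum_j\lambda_j\delta_{\lambda_j}$ converges vaguely on $(0,\infty)$ to $\lambda\int\sigma_z(d\lambda)\,dz$. All these measures have mass $\kappa T|\Sigma|$, so the convergence is weak.

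Testing against $g(\lambda)/\lambda$ proves (7) in general. Testing against $1_{\lambda>\epsilon}/\lambda$, with $\epsilon$ not an atom, and letting $\epsilon\downarrow0$ gives

$$
\mathcal D(\Sigma)=\int\bigl(1-\sigma_z\{0\}\bigr)\,dz.
$$

A null vector of (6) has constant modulus and is determined by one value. A nonzero null vector in $\ell^2$ therefore exists exactly when $G_z$ is finite and balanced. In that case $\sigma_z\{0\}=1/|G_z|$. This proves (8). ∎

**Proof of Lemma 1.** Let $K_h$ now denote the operator for observation in $\Omega$, and let $\ell(z)$ be the time the ray spends there during $[0,T]$.

Estimate (21), with $\chi=1$, holds for all $y\in\mathbb R^3$. So a freely propagated packet concentrates at $x+t\hat\xi$. Propagation is unitary, and integration in $t$ gives $K_h\Phi_za=\ell(z)\Phi_za+o(1)$ for almost every ray. Also $h^3\operatorname{tr}K_h=\kappa T|\Omega|=\int\ell\,dz$.

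Steps 2 and 4 now apply with $\sigma_z=\delta_{\ell(z)}$, and give $\mathcal D(\Omega)=|Z(\Omega)|$. For convex $\Omega$ and fixed $\xi$, the relevant points $x$ fill the volume $|\Omega|$ plus $T$ times the shadow area. Cauchy's mean projection formula gives (5). ∎

**Proof of Lemma 4.** Let $Z'$ be a bounded open neighbourhood of $Z$, and define

$$
\mathcal Tf=h^{-3}\int_{Z'}\langle f,\Phi_za\rangle\Phi_za\,dz.
$$

By (19), $0\le\mathcal T\le1$. Its trace is $|Z'|h^{-3}$.

The coefficient $\langle v,\Phi_za\rangle$ vanishes unless $\xi$ is within $O(\sqrt h)$ of $\operatorname{supp}\alpha$. The argument for (21) bounds it by $C_N(1+|x-\nabla\varphi(\xi)|/\sqrt h)^{-N}$. For such $\xi$ and $z\notin Z'$, the distance $|x-\nabla\varphi(\xi)|$ is bounded below. Therefore $\langle(1-\mathcal T)v,v\rangle=O(h^N)$ for every $N$.

Let $\Pi_h$ be the spectral projection of $\mathcal T$ on $(1-\epsilon,1]$. Then

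$$
\operatorname{rank}\Pi_h\le\frac{|Z'|}{1-\epsilon}h^{-3},\qquad
\|v-\Pi_hv\|^2\le\epsilon^{-1}\langle(1-\mathcal T)v,v\rangle.
$$

Choose $\epsilon$ and $|Z'\setminus Z|$ small. ∎

**Proof of Theorem 2.** Let $Y$ be either the union of the finite tree components, including isolated vertices, or the set of all rays. Put

$$
\mathcal D_Y=\tfrac12\int_Y\deg(z)\,dz+|Y^c|.
$$

In the first case $\mathcal D_Y=\mathcal D^*$ by (15), since a tree has one fewer edge than vertices. In the second case $\mathcal D_Y=\mathcal D_{\rm area}$ by (14).

The graph is invariant under dilation of $\xi$. We may therefore widen $\mathcal A$ slightly, at an arbitrarily small cost in $\mathcal D_Y$. Replace $1_{\mathcal A}$ in the kernel by a smooth function $\psi_1$, supported in the wider shell and equal to one on the original shell. This can only increase singular values.

Cover almost all of $\Sigma\times(0,T)$ by disjoint coordinate patches, regarded as disjoint open subsets of $\mathbb R^3$. The edges of $Y$ then form a set $\mathcal E$ of points $(q,p)$, of measure $\frac12\int_Y\deg$.

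Choose a compact $\mathcal E_0\subset\mathcal E$ with $|\mathcal E\setminus\mathcal E_0|<\delta$. Choose a smooth $\psi_2(q,p)$, compactly supported over the patches and equal to one near $\mathcal E_0$, with $|\operatorname{supp}\psi_2|<|\mathcal E|+\delta$. Split the amplitude as

$$
\psi_1=\psi_1\psi_2(q,\nabla_qS)+\psi_1\bigl(1-\psi_2(q,\nabla_qS)\bigr).
$$

Apply Lemma 4 to the first kernel as a function of $q$, with parameter $\xi$ and phase $\varphi=-S$. This approximates the first operator with rank at most $(|\mathcal E|+2\delta)h^{-3}$ and Hilbert–Schmidt error $O(h^N)$ for every $N$.

The support of the second amplitude maps to a compact set of rays. Up to a null set, each such ray is outside $Y$ or is an end of an edge in $\mathcal E\setminus\mathcal E_0$. This compact set has measure at most $|Y^c|+2\delta$. Apply Lemma 4 to the conjugate kernel as a function of $\xi$, with parameter $(y,t)$. This gives rank at most $(|Y^c|+3\delta)h^{-3}$, with the same error.

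The ranks add to at most $(\mathcal D_Y+5\delta)h^{-3}$, which proves both truncation bounds. If $\mathcal D^*=\mathcal D(\Sigma)$, they give the upper limit for $h^3N_h(\epsilon_h)$. Theorem 1 gives the lower limit. ∎

**Proof of Theorem 3.** Every regular ray crossing $\Sigma$ lies in $Z(\Omega)$. Lemma 1 and (8) give

$$
\Delta=\int_{Z(\Omega)}\beta(z)\,dz. \tag{23}
$$

*(a)* Consider an earliest edge of a finite component in $Z(\Omega)$. One of its rays is inside $\Omega$ just before that time. This ray has no earlier crossing, so it is inside at time zero. An isolated ray in $Z(\Omega)$ is also inside at time zero. Thus $\Omega\times\mathcal A$ meets every finite component in $Z(\Omega)$, and (15) gives $\Delta\le\kappa|\Omega|$.

If $\Omega$ is convex, each ray has at most one entry and one exit. Each edge joins an exit to an entry. The components are therefore paths, traced by billiard trajectories in order of time.

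The dwell times $\ell(v)$ along a path sum to at most $T$. By (15),

$$
\int_{Z(\Omega)}\ell(z)|G_z|\,dz\le T|Z(\Omega)|<\infty.
$$

So almost every path is finite. Exactly one of its rays, the first, is inside at time zero. Hence $\Delta=\kappa|\Omega|$.

*(b)* Reflection in a sphere about the origin preserves $|\xi|$ and $x\times\xi$. It thus preserves the plane of motion and the distance $b$ from the line to the origin. Paths with $b>r$ never meet the inner aperture. They contribute

$$
\kappa\int_r^R2\pi b\cdot2\sqrt{R^2-b^2}\,db=\tfrac{4\pi}3\kappa(R^2-r^2)^{3/2}.
$$

For two spheres and $b<r$, we use a two-period argument of the kind in Fine and Wilf [17]. Put $l_1=\sqrt{r^2-b^2}$ and $l_2=\sqrt{R^2-b^2}$. Label a ray by its time $s$ of closest approach to the origin. After the other variables are integrated out, ray measure is $2\pi\kappa b\,db\,ds$.

An edge on sphere $i$ joins $s$ to $s+2l_i$ when $0<s+l_i<T$. It also rotates the line in its plane through a fixed angle. For almost every $b$, the ratio $l_1/l_2$ is irrational. The change in $s$ then determines the net number of steps of each kind, so distinct rays in a component have distinct labels.

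Contract each path of outer edges to its first ray. The labels become the circle $\mathbb R/2l_2\mathbb Z$. The inner edges act by the irrational rotation $s\mapsto s+2l_1$, starting from the image of an interval of length $T$.

If $T>2l_2$, that image covers the circle and all components are infinite. If $T<2l_2$, every orbit meets the uncovered arc in both directions. Each contracted component is then a finite path, with exactly one point in that arc. The original component is a finite tree. The arc has length $2l_2-T$, so (15) and (23) give (9).

*(c)* Let $J_1,J_2$ be the reflections in the planes of the discs, and let $\Gamma$ be the group they generate. It has order $2n$ in the rational case and is infinite otherwise. An edge on disc $i$ joins $z$ to $J_iz=(J_ix,J_i\xi)$.

Let $\mathcal P$ be a path of the sphere alone. For almost every $\mathcal P$, the paths $\gamma\mathcal P$, $\gamma\in\Gamma$, are distinct, because their first rays are distinct. The component containing $\mathcal P$ is a union of some of these paths.

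This component is balanced. Indeed, on a disc, (17) gives $M_{J_iz,z}a=-a\circ J_i$. On the sphere, transport commutes with orthogonal maps. Choose a nonzero transported family $(a_v)$ along $\mathcal P$, and extend it by

$$
a_{\gamma v}=(\det\gamma)\,a_v\circ\gamma^{-1}. \tag{24}
$$

This satisfies the transport equation on every edge. In the rational case $|G_z|\le2n|\mathcal P|$, so part (a) gives $\Delta\ge\kappa|\Omega|/(2n)$.

We next show that a billiard trajectory with $0<b<R$ sweeps a polar angle $\pi$ in time less than $\pi R$. Write

$$
b=R\cos\alpha,\qquad \pi/2=m\alpha+\alpha',\qquad 0\le\alpha'<\alpha,
$$

with an integer $m\ge1$. The time per unit angle is $b\sec^2\psi$, where $\psi$ is measured from the midpoint of the current chord. An angle $\pi$ consists of $m$ full periods and a remainder $2\alpha'$. The remainder takes longest when it is centred on a bounce. The total time is therefore at most

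$$
2R\left[m\sin\alpha+\frac{\sin\alpha'}{\cos(\alpha-\alpha')}\right].
$$

If $m=1$, then $\pi/4<\alpha<\pi/2$, and the bracket is $\sin\alpha+1/(2\sin\alpha)<3/2$. If $m\ge2$, then $\alpha\le\pi/4$, and

$$
\frac{\sin\alpha'}{\cos(\alpha-\alpha')}-\alpha'\le\alpha'(\alpha-\alpha')^2\le\frac{4\alpha^3}{27}<2(\alpha-\sin\alpha).
$$

In both cases the bracket is less than $\pi/2$, as required.

For $T\ge\pi R$, almost every trajectory thus crosses both discs. Its component is the whole union $\bigcup_\gamma\gamma\mathcal P$. By (23), the loss is $\kappa|\Omega|/(2n)$ in the rational case and zero in the irrational case.

Finally, let $\vartheta/\pi$ be irrational and $T<\pi R$. Angular speed is at most $1/b$. So trajectories with $T/\pi<b<R$ project radially onto great-circle arcs shorter than $\pi$. Almost every such arc covers less than $\pi$ in azimuth about the common axis of the discs.

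The Cayley graph of $\Gamma$ is a two-way infinite path. The link between $\gamma\mathcal P$ and $J_i\gamma\mathcal P$ requires the trajectory of $\mathcal P$ to cross the image under $\gamma^{-1}$ of plane $i$. Along the Cayley graph, these planes have successive azimuths $k\vartheta$, $k\in\mathbb Z$. They are dense modulo $\pi$ in both directions, so a link is missing on each side.

These components are finite and balanced, and their union has positive measure. Hence $\Delta>0$. ∎

**Proof of (10).** The three coordinate reflections commute and preserve each disc. Almost every ray crossing exactly $j$ discs therefore lies in a component of size $2^j$. That component is balanced by (24), with $\mathcal P$ a single ray.

The rays that traverse a complete chord of the ball during $(0,T)$ have measure $\kappa\pi R^2T+O(\kappa R^3)$. All other rays meeting the ball have measure $O(\kappa R^3)$. Up to the same error, the chords are distributed by the invariant measure on lines.

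In terms of its endpoints, a chord of length $d$ has density proportional to $\cos\theta_1\cos\theta_2/d^2$, where $\theta_i$ are the incidence angles. On a sphere this equals $1/(4R^2)$, so the endpoints are independent and uniform. The three discs are thus crossed independently, each with probability $1/2$. The mean of $1-2^{-j}$ is $1-(3/4)^3=37/64$, and the probability of any crossing is $7/8$. ∎

**Proof of (12).** By (15) and the proof of Theorem 3(a), the right side of (7) equals $\int_{\Omega\times\mathcal A}\operatorname{tr}g(L_z)\,dz$.

The incidence cosine $\mu=\sqrt{1-b^2/R^2}$ is constant along a path, and its distribution is $4\pi\kappa R^3\mu^2d\mu$. Given $\mu$, the time of the first bounce is uniform on $(0,2R\mu)$. There are therefore $m$ bounces with probability $(1-|m-T/(2R\mu)|)_+$.

A path with $m$ edges of weight $1/\mu$ has nonzero Laplacian eigenvalues $\frac4\mu\sin^2\frac{\pi j}{2m+2}$, for $1\le j\le m$. This gives (12). ∎
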